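# Sharp Limits on the Monotonicity of Modeling Procedure Risk

Claude

*Autonomous unpublished manuscript*

## Summary

One expects the risk of a model selection procedure to rise when irrelevant predictors are added, and to fall when the penalty is raised unless underfitting sets in. We determine how badly each expectation can fail in linear regression with $n$ observations and Gaussian errors of known variance. First, for every fixed penalty coefficient $\lambda>1$, including that of AIC, there is a nearly collinear design with a zero mean on which one additional irrelevant predictor lowers the risk of all-subsets selection from order $n$ to order $\sqrt{n\log n}$. If all candidates contain the true model, no enlargement of the model space achieves a ratio of larger order. Second, let $2\le 2\lambda\le\lambda'\le\sqrt n$. Over arbitrary model spaces with at most $p$ predictors, and for large $n$ and $p$, raising the coefficient from $\lambda$ to $\lambda'$ multiplies the risk by a worst-case factor of exact order $\lambda'+\min\{\log p,\lambda'\sqrt{n/\log n}\}$. For all-subsets selection the order is $\lambda'$. In these ratios, one unit of error variance is added to the denominator.

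**Keywords:** Information criteria; model space; modeling procedure complexity; risk reversal

## 1 Introduction

Zhang and Shen [19] study the risk of least squares after model selection as a function of the model space $\mathcal M$ and the penalty coefficient $\lambda$. Their Lemma 1 states that, under a condition excluding underfitting, this risk is asymptotically the amount of noise fitted by the selected overfitting model. They call this quantity the complexity of the procedure and show that it decreases in $\lambda$. Their data perturbation method is designed to estimate it.

This article asks how far that monotonicity can be extended, in two directions.

The first direction is the model space. In Example 1 of [19], adding an overfitting model raises the risk. Theorem 1 shows that the opposite can happen on a polynomial scale, for all-subsets AIC and with a single new predictor. It also shows that the factor obtained, $\sqrt{n/\log n}$, is the largest possible when no candidate underfits.

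The second direction is to drop the condition against underfitting. A heavier penalty can then hurt. Theorem 2 gives the exact order of the worst damage, jointly in $n$, the number of predictors and the penalty. This is also the most that the risk-optimal coefficient, the target of the adaptive method in [19], can gain over the heaviest candidate.

Reversals of related kinds are known. Kaufman and Rosset [8] show that more regularization can increase the degrees of freedom, and Janson, Fithian and Hastie [7] exhibit similar behavior for best subset regression. Al-Ghattas [1] shows that tightening a convex constraint can increase the risk of least squares. Kobak, Lomond and Sanchez [10] show that many random predictors regularize the minimum-norm estimator. We know of no earlier sharp rate for such a reversal under an information criterion. For penalties, a loss of order $\lambda'$ already occurs with one predictor, as in the classical comparison of AIC and BIC [5, 17]. The $\log p$ term of our upper bound uses the standard union bound, as in [5]. Theorem 2 shows that the worst-case ratio of BIC to AIC risk over general model spaces has order $\sqrt{n\log n}$, against $\log n$ in the classical example.

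Section 2 fixes the setting and states two lemmas. Sections 3 and 4 treat the model space and the penalty. Section 5 discusses limitations, and the Appendix contains the proofs.

## 2 Modeling Procedure Risk and Two Basic Bounds

### 2.1 The procedure and its risk

We observe $Y=\mu+\epsilon\in\mathbb R^n$, where $n\ge2$ and $\epsilon\sim N(0,\sigma^2I)$. The variance is known, and we rescale so that $\sigma=1$. A *model* $M$ is a linearly independent set of columns of a fixed design matrix, and $P(M)$ is the projection onto its span. A *model space* $\mathcal M$ is any nonempty family of models. The selected model $\hat M_\lambda$ minimizes

$$\|Y-P(M)Y\|^2+\lambda|M| \tag{1}$$

over $\mathcal M$, with ties broken by a fixed ordering. AIC has $\lambda=2$ and BIC has $\lambda=\log n$. The risk is

$$R_{\mathcal M}(\lambda)=E\|P(\hat M_\lambda)Y-\mu\|^2 .$$

The *all-subsets* space consists of all models, including the empty one. Omitting dependent sets of columns loses nothing, since they never minimize (1) over all subsets when $\lambda>0$.

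A *true model* $M_0$ is one whose span contains $\mu$. If every candidate contains $M_0$, then $R_{\mathcal M}(\lambda)=E\|P(\hat M_\lambda)\epsilon\|^2$. The risk then equals both the complexity $U_{\mathcal M}(\lambda)$ of [19] and the generalized degrees of freedom of [18].

Throughout, $\omega_n=\sqrt{n/\log n}$. Note that $\omega_n\ge n^{1/4}$.

### 2.2 Noise inflation and selected size

Both upper bounds compare the selection made from $Y$ with the selection made when the error variance is inflated to $1+\tau^2$. The first lemma controls the cost of this perturbation.

**LEMMA 1** *Let $\tau^2=1/(9\omega_n)$, $t=\sqrt{1+\tau^2}$ and $\mathcal E=\{\|\epsilon\|^2\le n+4\sqrt{n\log n}\}$. For every measurable $f\ge0$,*

$$E[f(t\epsilon)1_{\mathcal E}]\le n^{1/4}Ef(\epsilon),\qquad E[\|\epsilon\|^21_{\mathcal E^c}]\le3 .$$

The second lemma, needed only for Theorem 2, converts model size into risk.

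**LEMMA 2** *For every design, model space, mean and $\lambda\ge0$, we have $E|\hat M_\lambda|\le10^5R_{\mathcal M}(\lambda)$.*

The expected size is known to be at most the degrees of freedom [13, 15], but the degrees of freedom can far exceed the risk. Pointwise risk lower bounds such as those of [11] require a convex constraint set. We therefore give a direct proof. It uses an auxiliary Bayesian estimation problem, an idea from Zadik's proof of the majorizing measure theorem, as presented and extended in [9].

## 3 Enlarging the Model Space

In this section no candidate underfits. Condition A of [19] holds trivially, and the risk is nonincreasing in $\lambda$.

**THEOREM 1**

*(a) Suppose that $M_0\in\mathcal M\subseteq\mathcal M^+$, and that every model in $\mathcal M^+$ contains the true model $M_0$. For every $\lambda\ge0$,*

$$R_{\mathcal M}(\lambda)\le10\,\omega_nR_{\mathcal M^+}(\lambda)+3 .$$

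*(b) For every $\lambda>1$ there are positive constants $c,C,n_0$, depending only on $\lambda$, with the following property. For each $n\ge n_0$ there are predictors $x_1,\dots,x_p\in\mathbb R^n$, with $p\le n$, such that at $\mu=0$,*

$$R_{\mathcal M}(\lambda)\ge cn,\qquad R_{\mathcal M^+}(\lambda)\le C\sqrt{n\log n}.$$

*Here $\mathcal M$ and $\mathcal M^+$ are the all-subsets spaces of $x_1,\dots,x_{p-1}$ and of $x_1,\dots,x_p$.*

Thus one predictor already achieves the largest order of risk reduction that any number of irrelevant predictors can achieve. After a rotation, that predictor may be taken to be the intercept.

The construction sets up a close contest between small and large models. A large model first pays for order $n$ unprofitable directions. This opens up a set of orthogonal directions in which it recovers slightly more than it paid. The new predictor improves the best small model by a multiple of $\sqrt{n\log n}$, which reverses the outcome with high probability. It does not help the large models, because they essentially span it already.

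The restrictions in (b) cannot simply be dropped. At $\mu=0$, the risk is at least $E\max_M\{\|P(M)\epsilon\|^2-\lambda|M|\}$ and at most the rank of the design. If $\lambda<1$, a model of full rank therefore gives $R_{\mathcal M^+}\ge(1-\lambda)R_{\mathcal M}$. If the predictors have unit length and their Gram matrix has largest eigenvalue $\Lambda$, then $\|P(M)\epsilon\|^2\ge\Lambda^{-1}\sum_{x\in M}\langle x,\epsilon\rangle^2$. Hence $R_{\mathcal M^+}\ge E(\chi_1^2/\Lambda-\lambda)_+\,R_{\mathcal M}$, and an unbounded ratio requires unbounded $\Lambda$.

## 4 Raising the Penalty

We now allow underfitting, fix the model space and write $R(\lambda)=R_{\mathcal M}(\lambda)$. The following example is classical.

**Example 1.** Take one unit predictor $x$, the space $\{\emptyset,\{x\}\}$ and $\mu=\sqrt{\lambda'}\,x$, where $2\le2\lambda\le\lambda'$. With coefficient $\lambda'$, the predictor is dropped with probability at least $1/3$, so $R(\lambda')\ge\lambda'/3$. With coefficient $\lambda$, it is dropped with probability at most $\exp\{-(1-2^{-1/2})^2\lambda'/2\}$, so $R(\lambda)$ is bounded by an absolute constant.

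Call $\mathcal M$ *union-closed* if, for all $M,M'\in\mathcal M$, some member of $\mathcal M$ has the same span as $M\cup M'$. Nested spaces and all-subsets spaces are union-closed. Put

$$\Gamma=\lambda'+\min\{\log p,\ \lambda'\omega_n\}.$$

**THEOREM 2** *There are positive absolute constants $c,C,n_0$ such that the following hold.*

*(a) Let $0\le\lambda<\lambda'$ and $\lambda'\ge1$. For every design with at most $p$ predictors, every model space and every mean,*

$$R(\lambda')\le C\,\Gamma\,\{R(\lambda)+1\}.$$

*If the model space is union-closed, $\Gamma$ may be replaced by $\lambda'$.*

*(b) Let $n,p\ge n_0$ and $2\le2\lambda\le\lambda'\le\sqrt n$. There are a design with at most $p$ predictors, a mean with $\|\mu\|^2\le n$, and a model space containing a true model, such that*

$$R(\lambda')\ge c\,\Gamma\,\{R(\lambda)+1\}.$$

Example 1 shows that the bound for union-closed spaces is also sharp. For BIC against AIC, the worst-case ratio therefore has order $\log n$ over union-closed spaces. Over all spaces it has order

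$$\log n+\min\{\log p,\sqrt{n\log n}\}.$$

Part (b) does not contradict Lemma 1 of [19], because an underfitting model is selected at $\lambda'$ with probability above one half. Together, (a) and (b) identify the best inequality of this form that survives when the condition against underfitting is removed.

## 5 Discussion

The factor $\omega_n$ has the same source in both theorems. Criterion values fluctuate on a scale of at most $\sqrt n$ in our examples. An advantage of order $\sqrt{n\log n}$ therefore suppresses a competitor whose loss is of order $n$. The upper bounds show that no more economical mechanism exists.

The theorems also distinguish the two inputs of a procedure. Searching all subsets limits the harm from a heavier penalty to order $\lambda'$, whatever the number of predictors. It gives no comparable protection against deleting an irrelevant predictor. A complexity estimate obtained before screening may thus be far too small afterwards.

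Our upper bounds use Gaussian errors, whereas [19] assumes only finite moments. Theorem 2 compares deterministic coefficients and does not bound the risk of a data-driven one. The examples are worst cases, and we do not know how the ratio in Theorem 1 behaves under polynomial bounds on the conditioning of the submodels.

## Appendix: Proofs

Gaussian concentration, the Gaussian Poincaré inequality and Bernstein's inequality are used in their standard forms [4].

### Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** At the point $t\epsilon$, the ratio of the $N(0,t^2I)$ density to the $N(0,I)$ density is $t^{-n}\exp(\tau^2\|\epsilon\|^2/2)$. Since $\log(1+\tau^2)\ge\tau^2-\tau^4/2$, its logarithm on $\mathcal E$ is at most

$$n\tau^4/4+2\tau^2\sqrt{n\log n}=(1/324+2/9)\log n\le\tfrac14\log n .$$

This gives the first claim. The bound $\Pr(\chi_n^2\ge n+2\sqrt{nu}+2u)\le e^{-u}$ of [12] yields $\Pr(\mathcal E^c)\le1/n$. Since $\|\epsilon\|^2$ has mean $n$ and variance $2n$, Cauchy–Schwarz gives $E[\|\epsilon\|^21_{\mathcal E^c}]\le1+\sqrt2$. ∎

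**Proof of Lemma 2.** We use two published results.

- Talagrand's inequality [14]: a law $\nu$ on $\mathbb R^n$ can be coupled with $N(0,I)$ at mean squared distance at most $2\,\mathrm{KL}(\nu\,\|\,N(0,I))$.
- The identity of [6]: let $b$ be square integrable and let $g\sim N(0,I)$ be independent of $b$. Put $\psi(u)=E\|b-E(b\mid\sqrt u\,b+g)\|^2$. Then the mutual information satisfies $I(b;\sqrt S\,b+g)=\frac12\int_0^S\psi(u)\,du$.

Write $P=P(\hat M_\lambda)$, $K=E|\hat M_\lambda|$ and $R=R_{\mathcal M}(\lambda)$, and assume $K>0$. We construct a perturbation $\Delta$ that preserves the law of $\epsilon$ and has a large component in the selected model.

*Step 1: choice of scale.* Let $\xi,g$ be standard normal vectors, with $\epsilon,\xi,g$ independent, and put $b=P\xi$. Then $E\|b\|^2=K$. The function $\psi$ is continuous, since the law of $b$ is a finite Gaussian mixture, and $\psi(u)\le\min(K,n/u)$. Revealing $P$ can only reduce the estimation error, so $\psi(1)\ge K/2$.

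Hence $u^{1/3}\psi(u)$ has a maximizer $s>0$. With $a=\psi(s)$,

$$sa^3\ge K^3/8,\qquad \psi(u)\le a(s/u)^{1/3}. \tag{2}$$

Set $S=512s$ and $O=\sqrt S\,b+g$. By (2), $\psi(S)\le a/8$ and $I(b;O)\le48sa$.

*Step 2: decoupling.* Let $\nu_o$ be the law of $\epsilon$ given $O=o$. Given $\epsilon$, the vector $O$ is $N(0,I+SP)$, so $\nu_o=\nu_{-o}$. Let $\epsilon_1$ be the image of $\epsilon$ under the unique optimal transport map from $\nu_O$ to $N(0,I)$; see [16, Corollary 5.22] for measurability. Then $\epsilon_1$ is standard normal and independent of $O$. By Talagrand's inequality and data processing,

$$E\|\epsilon_1-\epsilon\|^2\le2I(\epsilon;O)\le2I(b;O)\le96sa .$$

Replacing $(\xi,g)$ by $(-\xi,-g)$ preserves the joint law, fixes $\epsilon$ and $\epsilon_1$, and negates $b$. Therefore $E\langle b,\epsilon_1-\epsilon\rangle=0$.

*Step 3: resampling.* Using fresh randomness, draw $b_1$ from the law of $b$ given $O$. Then $b_1$ has the law of $b$ and is independent of $\epsilon_1$. Also $E\|b-b_1\|^2=2\psi(S)\le a/4$.

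Put $O_1=\sqrt s\,b_1+\epsilon_1$. Using fresh randomness again, draw $b_2$ from the law of $b_1$ given $O_1$. The pairs $(b_2,O_1)$ and $(b_1,O_1)$ have the same law, so $\epsilon_2=O_1-\sqrt s\,b_2$ is standard normal. Moreover,

$$\epsilon_2-\epsilon_1=\sqrt s\,(b_1-b_2),\qquad E\|\epsilon_2-\epsilon_1\|^2=2sa .$$

With $e=b_1-E(b_1\mid O_1)$, we have $E\|e\|^2=E\langle b_1,e\rangle=a$. Thus

$$E\langle b,b_1-b_2\rangle=E\langle b,e\rangle=a+E\langle b-b_1,e\rangle\ge a/2 .$$

Let $\Delta=\epsilon_2-\epsilon$. Then $E\langle b,\Delta\rangle\ge\sqrt s\,a/2$. Since $b=Pb$, the Cauchy–Schwarz and triangle inequalities give

$$E\|P\Delta\|^2\ge\frac{sa^2}{4K},\qquad (E\|\Delta\|^2)^{1/2}\le(\sqrt{96}+\sqrt2)\sqrt{sa}\le12\sqrt{sa}. \tag{3}$$

*Step 4: optimality of the selected model.* Let $F(y)=\max_{M\in\mathcal M}\{\|P(M)y\|^2-\lambda|M|\}$. The model $\hat M_\lambda$ attains $F(Y)$, so

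$$F(Y+\Delta)\ge F(Y)+2\langle PY,\Delta\rangle+\|P\Delta\|^2 .$$

The vectors $Y+\Delta$ and $Y$ have the same law, and $E\Delta=0$. Taking expectations,

$$E\|P\Delta\|^2\le-2E\langle PY-\mu,\Delta\rangle\le24\sqrt{Rsa}.$$

By (2) and (3), $R\ge sa^3/(96K)^2\ge K/73728$. ∎

### Proof of Theorem 1

**Part (a).** Take $\tau,t,\mathcal E$ from Lemma 1. Put

$$u(M)=\|P(M)\epsilon\|^2,\qquad g(M)=u(M)-\lambda(|M|-|M_0|).$$

With data $\mu+\epsilon$ the criterion maximizes $g$, and with data $\mu+t\epsilon$ it maximizes $g+\tau^2u$. Let $M$ and $M_1$ be selected from $\mathcal M$ and $\mathcal M^+$, respectively, with data $\mu+\epsilon$. Let $M_t$ be selected from $\mathcal M^+$ with data $\mu+t\epsilon$.

We have $g(M)\ge g(M_0)\ge0$ and $g(M_t)\le g(M_1)\le u(M_1)$. Hence

$$\tau^2u(M)\le g(M)+\tau^2u(M)\le g(M_t)+\tau^2u(M_t)\le u(M_1)+\tau^2u(M_t).$$

The loss of $M_t$ with data $\mu+t\epsilon$ is $t^2u(M_t)\ge u(M_t)$. Use the last display on $\mathcal E$, and use $u(M)\le\|\epsilon\|^2$ on $\mathcal E^c$. Lemma 1 gives

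$$R_{\mathcal M}(\lambda)\le(9\omega_n+n^{1/4})R_{\mathcal M^+}(\lambda)+3,$$

which proves (a).

**Part (b).** Constants depend only on $\lambda$, and $n$ is large. Since $\mu=0$, the criterion maximizes the *gain* $\|P(M)\epsilon\|^2-\lambda|M|$, and the loss is $\|P(M)\epsilon\|^2$.

*Step 1: one predictor that helps in many blocks.* Choose an integer $s$ with $E\min(\chi^2_{s-1},2\lambda)\ge2\lambda-1/4$. Let $\zeta\sim N(0,I_s)$, and choose a finite set $\mathcal N\subset\mathbb R^s$ with $E\,\mathrm{dist}(\zeta,\mathcal N)^2\le1/4$. For $w\in\mathbb R^s$, consider the predictors $w+q$, $q\in\mathcal N$. Let $J(y)$ be the minimum of (1) over all their subsets, with data $y$. Using a single predictor shows that

$$EJ(\zeta+w)\le\lambda+1/4 .$$

Now let $w$ tend to infinity along the first coordinate axis. The directions of all the predictors converge to that axis, and any model with two or more predictors pays at least $2\lambda$. So $\liminf J(\zeta)$ is at least the minimum of $2\lambda$ and the squared norm of the last $s-1$ coordinates of $\zeta$. By Fatou's lemma we can fix $w$ with $EJ(\zeta)\ge2\lambda-1/2$. Then

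$$EJ(\zeta)-EJ(\zeta+w)\ge1/4. \tag{4}$$

Let $m=\lceil C_1\sqrt{n\log n}\rceil$, with $C_1$ chosen in Step 3. Place a copy of these predictors in each of $m$ orthogonal copies of $\mathbb R^s$, whose direct sum is $V_0$. Call them *block predictors*. The additional predictor is

$$x_p=(w,\dots,w)\in V_0 .$$

Let $\zeta_1,\dots,\zeta_m$ be the components of $\epsilon$ in the blocks, and put

$$Z=\sum_{i=1}^m\{\|\zeta_i\|^2-J(\zeta_i)\},\qquad Z^+=\sum_{i=1}^m\{\|\zeta_i\|^2-J(\zeta_i+w)\}.$$

The best gain from block predictors alone is $Z$. Let $Z^*$ be the best gain when $x_p$ is also available. Fitting $\zeta_i+w$ in each block and then subtracting $x_p$ shows that $Z^*\ge Z^+-\lambda$. Also $0\le EZ\le sm$, and (4) gives $EZ^+\ge EZ+m/4$.

*Step 2: the large competitors.* Let $d=\lfloor\kappa n\rfloor$, and let $V_1\perp V_0$ have orthonormal basis $f_1,\dots,f_d$. Put $V=V_0\oplus V_1$ and $h=\dim V=sm+d$. Let $\gamma=E(\chi_1^2-\lambda)_+\in(0,1)$, and choose an integer $N$ with

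$$EZ+m/8\le N\gamma-(\lambda-1)h\le EZ+m/8+1. \tag{5}$$

For a small enough constant $\kappa>0$, we have $h+N+|\mathcal N|m+1\le n$. Take orthonormal vectors $e_1,\dots,e_N$ orthogonal to $V$. The remaining predictors, called *chain predictors*, are

$$a_1,\dots,a_h\qquad\text{and}\qquad a_{h+j}+\delta^je_j\quad(1\le j\le N),$$

where all $a_i\in V$ and $\delta>0$. The total number of predictors is at most $n$.

Write a model as $M=A\cup B$, where $A$ holds its chain predictors and $B$ holds the rest, and let $k=|A|$. We claim that the $a_i$ and $\delta$ can be chosen so that every $P(M)$ is within $1/(2n)$, in operator norm, of the projection onto:

- (I) $\mathrm{span}(B)\oplus\mathrm{span}(f_1,\dots,f_k)$, if $k\le d$;
- (II) some subspace of $V$, if $k>d$ and $|M|\le h$;
- (III) $V\oplus\mathrm{span}(e_j:j\in T)$ for some $T$ with $|T|=|M|-h$, if $|M|>h$.

These cases partition the models, because $|B|\le sm$. There are finitely many models, and the projection onto a span is continuous at linearly independent families. It therefore suffices to make three successive approximations.

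First take $a_j=\sum_{i=1}^d(\eta j)^{i-1}f_i$. Any $k\le d$ of these vectors form a matrix whose top $k\times k$ block is an invertible Vandermonde matrix. Multiplying on the right by its inverse leaves the identity on top and entries $O(\eta)$ below. As $\eta\to0$, their span thus tends to $\mathrm{span}(f_1,\dots,f_k)$. This is the degeneration familiar from flat limits of kernel matrices [2]. Fix a small $\eta$.

Next perturb the $a_j$ slightly within $V$, so that every linearly independent $B$, together with any $h-|B|$ of the $a_j$, forms a basis of $V$. This only requires avoiding the zeros of finitely many nonzero polynomials. Fix these $a_j$.

Finally let $\delta\to0$. Which sets are linearly independent does not depend on $\delta>0$. Cases (I) and (II) follow by continuity. In case (III), linear independence forces $M$ to contain at least $|M|-h$ predictors of the form $a_{h+j}+\delta^je_j$. Let $T$ consist of the $|M|-h$ smallest such indices $j$. The $V$-components of the other $h$ predictors form a basis of $V$. For $j\in T$, subtract from $a_{h+j}+\delta^je_j$ the combination of those $h$ predictors that cancels its $V$-component, and divide by $\delta^j$. The coefficients of the combination do not depend on $\delta$, so the result is $e_j+O(\delta)$. This proves the claim.

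*Step 3: a likely event.* Let $P_V$ be the projection onto $V$, and define

$$S_k=\sum_{i=1}^k(\langle f_i,\epsilon\rangle^2-\lambda),\qquad H=\|P_V\epsilon\|^2-\lambda h+\sum_{j=1}^N(\langle e_j,\epsilon\rangle^2-\lambda)_+ .$$

Then $ES_k=-(\lambda-1)k$, and $EH$ is the middle term of (5). Let $\mathcal G$ be the event that $\|\epsilon\|^2\le2n$ and that each of

$$Z,\ Z^+,\ H,\ \|P_V\epsilon\|^2,\ S_1,\dots,S_d$$

is within $m/32$ of its mean. Each of these is a sum of at most $n$ independent terms with bounded subexponential norms; for $Z$ and $Z^+$, use $0\le J(y)\le\|y\|^2$. By Bernstein's inequality, each deviation has probability at most $2e^{-c'm^2/n}$. A large enough $C_1$ gives $\Pr(\mathcal G^c)\le n^{-2}$. On $\mathcal G$, replacing $P(M)$ by its approximation from Step 2 changes the gain and the loss by at most $1$.

*Step 4: selection without $x_p$.* On $\mathcal G$, a model of type (I) has gain at most

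$$Z+S_k+1\le EZ+m/16+1 .$$

Consider the model consisting of $a_1,\dots,a_h$ and those $a_{h+j}+\delta^je_j$ for which $\langle e_j,\epsilon\rangle^2>\lambda$. Its gain is exactly $H$, and $H\ge EZ+3m/32$. So the selected model is not of type (I), and it has more than $d$ predictors. Its gain is nonnegative, so its loss exceeds $\lambda d$. Thus $R_{\mathcal M}(\lambda)\ge\lambda d\Pr(\mathcal G)\ge cn$.

*Step 5: selection with $x_p$.* On $\mathcal G$, we have $Z^*\ge EZ+7m/32-\lambda$. A model of type (III) has gain at most $H+1\le EZ+5m/32+2$. A model of type (II) has gain at most $h+m/32+1-\lambda d$, which is negative. So the selected model is of type (I).

Its gain is at least $Z^*$ and at most $Z^*+S_k+1$. Hence $S_k\ge-1$, which gives $(\lambda-1)k\le m/32+1$. Its loss is at most $\sum_i\|\zeta_i\|^2+k+m/32+1$. On $\mathcal G^c$ the loss is at most $\|\epsilon\|^2$, and $E[\|\epsilon\|^21_{\mathcal G^c}]\le2$ by Cauchy–Schwarz. Therefore $R_{\mathcal M^+}(\lambda)=O(m)$. ∎

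### Proof of Theorem 2

**Part (a).** Let $M,M'$ be selected with coefficients $\lambda,\lambda'$. Denote their sizes by $k,k'$ and their fitted vectors by $\mu+v,\mu+v'$. Adding the two optimality inequalities gives $k'\le k$. The optimality of $M'$ reads

$$\|\epsilon-v'\|^2+\lambda'k'\le\|\epsilon-v\|^2+\lambda'k. \tag{6}$$

By Lemma 2, $Ek\le10^5R(\lambda)$.

Let $\Pi$ project onto the span of $M\cup M'$, and put $\rho=\|\Pi Y-\mu-v\|=\|\Pi(\epsilon-v)\|$. Subtracting $\|Y-\Pi Y\|^2$ from both sides of (6) gives $\|\Pi Y-\mu-v'\|^2\le\rho^2+\lambda'k$. Hence

$$\|v'\|\le\|v\|+2\rho+\sqrt{\lambda'k}. \tag{7}$$

*Union-closed spaces.* Comparing $M$ with the model whose projection is $\Pi$ gives $\rho^2\le\lambda k'\le\lambda'k$. Then (7) and Lemma 2 yield $R(\lambda')\le C\lambda'R(\lambda)$.

*The bound in $p$.* In general $\rho\le\|v\|+\|\Pi\epsilon\|$, so

$$\|v'\|^2\le27\|v\|^2+12\|\Pi\epsilon\|^2+3\lambda'k. \tag{8}$$

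Let $\Xi=\max_A\{\|P(A)\epsilon\|^2-4|A|\log(2p)\}$, the maximum being over all linearly independent sets of predictors. Since $E\exp(\chi_j^2/4)=2^{j/2}$,

$$E\Xi\le4\log Ee^{\Xi/4}\le4p\log\{1+1/(\sqrt2\,p)\}\le3 .$$

Also $\|\Pi\epsilon\|^2\le8k\log(2p)+\Xi$. With (8) and Lemma 2, this gives

$$R(\lambda')\le C(\lambda'+\log p)\{R(\lambda)+1\}. \tag{9}$$

*The bound in $n$.* Take $\tau,t,\mathcal E$ from Lemma 1. Let $\mu+v_t$ and $k_t$ be the fit and the size selected with coefficient $\lambda$ from the data $\mu+t\epsilon$. Put $\ell'=\|v'\|^2+\lambda k'$ and $\ell_t=\|v_t\|^2+\lambda k_t$. Inequality (6) and the optimality of $M$ give

$$\ell'-2\langle\epsilon,v'\rangle\le\ell_t-2\langle\epsilon,v_t\rangle+\lambda'k .$$

Optimality for the data $\mu+t\epsilon$ gives

$$\ell_t-2t\langle\epsilon,v_t\rangle\le\ell'-2t\langle\epsilon,v'\rangle .$$

Multiply the first inequality by $t$ and add the second. The inner products cancel. Since $t/(t-1)\le3/\tau^2$, we obtain

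$$\|v'\|^2\le\ell'\le\ell_t+27\lambda'\omega_nk .$$

Use this on $\mathcal E$, and use (8) with $\|\Pi\epsilon\|\le\|\epsilon\|$ on $\mathcal E^c$. By Lemma 1,

$$R(\lambda')\le n^{1/4}\{R(\lambda)+\lambda Ek\}+27\lambda'\omega_nEk+27R(\lambda)+36+3\lambda'Ek .$$

By Lemma 2, the right side is at most $C\lambda'\omega_n\{R(\lambda)+1\}$. Together with (9), this proves (a).

**Part (b).** For an integer $d\ge1$ to be chosen, put

$$D=d+\lambda'\ge3,\qquad r=\lceil10^5D\log D/\lambda'^2\rceil .$$

*Step 1: the design.* Take $r$ orthogonal blocks, each with an orthonormal basis $e,f,g_1,\dots,g_d$. Each block carries the two predictors $e\pm f$ and the $2^d$ unit predictors

$$2^{-1/2}\Big(e+d^{-1/2}\sum_{i=1}^ds_ig_i\Big),\qquad s\in\{-1,1\}^d .$$

The mean is $\theta e$ in every block. The true model $M_0$ consists of the $2r$ predictors $e\pm f$. A *rival* model takes one predictor of the second kind from each block, and so has size $r$. The model space consists of $M_0$ and all rivals.

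*Step 2: the signal.* Let $G_0=\|P(M_0)Y\|$, and let $G_1$ be the maximum of $\|P(M)Y\|$ over rivals. With independent standard normal $Z,Z_1,\dots,Z_d$ and $W=d^{-1/2}\sum_i|Z_i|$,

$$\phi(\theta):=\frac{EG_0^2-EG_1^2}{r}=\theta^2+2-\tfrac12E(|\theta+Z|+W)^2 .$$

We have $(d+1)/2\le EW^2\le d$. Also $x^2+y^2\le(x+y)^2\le\frac32x^2+3y^2$ for $x,y\ge0$. Therefore

$$\theta^2/4-3d/2\le\phi(\theta)\le\theta^2/2+(5-d)/4 .$$

In particular, $\phi(0)\le1$ and $\phi(\theta)\to\infty$. By continuity we can choose $\theta$ with $\phi(\theta)=(\lambda+\lambda')/2$. The same bounds, with $\lambda\ge1$ and $\lambda'\ge2$, give $D/4\le\theta^2\le6D$. Hence $EG_1^2\le EG_0^2\le7rD$.

*Step 3: the two risks.* Each $G_i$ is a 1-Lipschitz function of $\epsilon$. By Gaussian concentration and the Poincaré inequality, with probability at least $1-4D^{-2}$,

$$|G_i-(EG_i^2)^{1/2}|\le1+2\sqrt{\log D}\le3\sqrt{\log D},\qquad i=0,1 .$$

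On this event, $|G_i^2-EG_i^2|\le25\sqrt{rD\log D}<r\lambda'/8$. Since $\lambda'-\lambda\ge\lambda'/2$, it follows that

$$\lambda r<G_0^2-G_1^2<\lambda'r .$$

So $\lambda$ selects $M_0$, while $\lambda'$ selects a rival.

A rival $M$ has loss $r\theta^2/2+\|P(M)\epsilon\|^2$. Consequently,

$$R(\lambda')\ge\tfrac59\cdot rD/8\ge rD/15 .$$

The squared norm of the noise in all the blocks is $\chi^2_{r(d+2)}$, whose second moment is at most $3(rD)^2$. By Cauchy–Schwarz,

$$R(\lambda)\le2r+3rD\cdot4D^{-2}+\sqrt3\,rD\cdot2D^{-1}\le10r .$$

Thus $R(\lambda')\ge(D/165)\{R(\lambda)+1\}$.

*Step 4: choice of $d$.* For a small absolute constant $c_1>0$, take

$$d=\max\{1,\lfloor c_1\min(\log p,\lambda'\omega_n)\rfloor\}.$$

Then $D\ge c_1\Gamma/2$. For large $n$, we also have $D\le2c_1\lambda'\omega_n\le2c_1n$. So, if $c_1$ is small enough,

$$rD\le D+10^5D^2\log D/\lambda'^2\le(2c_1+4\cdot10^5c_1^2)\,n\le n/6 .$$

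The blocks therefore fit in $\mathbb R^n$, and $\|\mu\|^2=r\theta^2\le n$. Finally, $r\le1+10^5(d+1)^2$, so the number of predictors is $r(2^d+2)\le C3^d$. This is at most $p$ once $p\ge n_0$. ∎
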